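\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\xt}{\tilde{\mathbf{x}}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\Ac}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Best and Worst Scalarized Compression in\\ Distributed Solvers for Network Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Communication is a principal cost of solving linear equations over a network. We study the solvers of Wang, Ren, Yuan and Shi, where each node of a connected undirected graph holds one row of a uniquely solvable equation in $m\ge2$ unknowns and sends only the inner product of its state with a common compression vector. For the discrete-time solver, with stepsizes at most half the stability threshold, we determine up to absolute constants the fewest rounds in which a state-independent compression sequence can halve the squared error. On every graph and equation, it is the reciprocal of the value of a semidefinite program, and a deterministic schedule of period below $10m$ attains it. On some instances this schedule sends order $m$ times fewer scalars than either round-robin compression or no compression. We also improve the convergence rates under arbitrary persistently exciting compression. For the continuous-time solver with $m\ge5$, the guaranteed decrease per excitation window is worst-case optimal up to an absolute factor, for all parameter values. Persistent excitation is shown to be necessary for uniform linear convergence.
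\end{abstract}

\begin{IEEEkeywords}
Network linear equation; Scalar communication; Optimal scheduling; Persistent excitation
\end{IEEEkeywords}

\section{Introduction}

Many estimation and control tasks in multi-agent systems reduce to a linear equation whose rows are stored at different nodes. A standard way to solve it lets each node average its estimate with those of its neighbors while moving toward the solution set of its own row \cite{mou,shi}. Each message is then as long as the unknown vector, which has motivated quantized and sparsified communication \cite{lei,koloskova}.

Wang, Ren, Yuan and Shi \cite{wang} shortened the message to one scalar, the inner product of the state with a common time-varying compression vector. When this vector is persistently exciting (PE), they proved linear convergence of the ``consensus + projection'' flow with an explicit rate, and of its discretization for a sufficiently small projection stepsize. The theorem for the flow reappears in the recent monograph \cite[Theorem 6.4]{monograph}. The compressor has since been generalized to spatio-temporal compressors \cite{ren}, and random directions have been studied for optimization \cite{rostami}. The rate of \cite{wang} comes without a converse, and the saving in total communication is supported there by simulation. The corresponding throughput question is also left open in \cite[Remark 3.1]{rostami}.

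In this paper, we determine how fast these solvers are under the best and under the worst compression vector. For the discrete-time solver with stepsizes at most half the stability threshold, we construct a deterministic periodic schedule whose error-halving time is optimal up to an absolute factor. This holds on every instance, against all state-independent sequences, random or not (Theorem~\ref{thm:best}). For arbitrary PE vectors, we prove a rate whose order is never worse than that of \cite{wang} and can be better by an unbounded factor (Theorem~\ref{thm:flow}). In dimension at least five, the resulting decrease per window of the flow has the optimal worst-case order in all parameters simultaneously (Theorem~\ref{thm:worst}). We also replace the small-stepsize hypothesis by a sharp threshold (Theorem~\ref{thm:disc}).

Several ingredients have predecessors. Optimizing an expected iteration matrix by semidefinite programming is familiar from randomized gossip and randomized linear solvers \cite{boyd,gower}. Our schedule reaches the same order of rate deterministically and in operator norm, with no logarithmic loss. Its recursion resembles a symmetric multigrid W-cycle \cite{hackbusch}. The link between PE and exponential stability is classical \cite{anderson}. Chitour, Mason and Prandi \cite{chitour} found the worst rate of unstructured PE gradient flows in fixed dimension, including the slowdown caused by strong excitation. Bounds of that kind deteriorate as the projection gain grows, whereas ours do not. The logarithm in our PE rate is the known cost of triangular truncation \cite{kwapien}, used for SOR and Kaczmarz methods in \cite{oswald,oswaldzhou}. The additional work here lies in its interaction with the graph and the local equations.

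\emph{\bf Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The standard basis of $\R^m$ is $\eb_1,\dots,\eb_m$, and $\one$ is the all-one vector. The symbols $\otimes$ and $\preceq$ stand for the Kronecker product and the semidefinite order.

\section{Problem Definition}

Node $i\in\{1,\dots,n\}$ holds the equation $\Hb_i^\top\mathbf v=b_i$, where $\mathbf v\in\R^m$ and $m\ge2$. Stacking the rows gives $\Hb\mathbf v=\mathbf b$. The nodes communicate over a connected undirected graph with weights $a_{ij}$ and Laplacian $\Lb$, whose eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.

\begin{assumption}\label{ass:sol}
The equation $\Hb\mathbf v=\mathbf b$ has exactly one solution $\mathbf v^*$.
\end{assumption}

Put
\[
\rho_m=\frac{\lambda_{\min}(\Hb^\top\Hb)}{n},\quad h_M=\max_i\|\Hb_i\|,\quad \kappa=\frac{h_M^2}{\rho_m}.
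\]
Taking a trace shows that $\kappa\ge m$. The compression vector $\Cb\in\R^m$ has unit norm, and is piecewise continuous when time is continuous. Node $i$ transmits $y_i=\Cb^\top\xb_i$. The flow of \cite{wang} is
\begin{equation}\label{eq:flow}
\dot\xb_i=\Cb(t)\sum_j a_{ij}(y_j-y_i)-s\Hb_i(\Hb_i^\top\xb_i-b_i),
\end{equation}
and the discrete-time solver is
\begin{equation}\label{eq:disc}
\begin{aligned}
\xb_i[k+1]={}&\xb_i[k]+h\Cb[k]\sum_j a_{ij}(y_j[k]-y_i[k])\\
&-s\Hb_i(\Hb_i^\top\xb_i[k]-b_i),
\end{aligned}
\end{equation}
with constants $h,s>0$. Let $\xt=\xb-\one\otimes\mathbf v^*$ and
\[
\Hs=\diag(\Hb_1\Hb_1^\top,\dots,\Hb_n\Hb_n^\top).
\]
For an $m\times m$ matrix $\Sigma\succeq0$, define
\[
\Ac(\Sigma)=h\Lb\otimes\Sigma+s\Hs,\qquad \mu(\Sigma)=\lambda_{\min}(\Ac(\Sigma)).
\]
The errors obey $\dot\xt=-(\Lb\otimes\Cb\Cb^\top+s\Hs)\xt$ and $\xt[k+1]=(\Ib-\Ac(\Cb[k]\Cb[k]^\top))\xt[k]$, respectively.

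\begin{definition}
A solver has \emph{uniform linear convergence} if there are $c>0$ and $\gamma\in(0,1)$ such that $\|\xt(t)\|^2\le c\gamma^{t-t_0}\|\xt(t_0)\|^2$ for all $t\ge t_0\ge0$ and all $\xt(t_0)$.
\end{definition}

\begin{definition}
Let the sequence $\Cb[k]$ be chosen independently of the initial state. It may be random and may depend on the graph and on $\Hb$. Its \emph{halving time} $N(\Cb)$ is the least $N$ such that $\mathbb E\|\xt[N]\|^2\le\frac12\|\xt[0]\|^2$ along \eqref{eq:disc} for every $\xt[0]$.
\end{definition}

Since a node sends one scalar per round, $N(\Cb)$ also counts the scalars sent over each directed link.

\noindent{\bf Problem.} Find the smallest halving time for a given graph and equation. Find the best rate that can be guaranteed when the compression vector is only known to be PE.

\section{Schedules for Scalar Communication}

The average of $\Cb[k]\Cb[k]^\top$ over any horizon belongs to
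\[
\mathcal S=\{\Sigma\succeq0:\ \tr\Sigma=1\}.
\]
In this section we turn any $\Sigma\in\mathcal S$ into a short periodic sequence that contracts as the averaged matrix $\Ac(\Sigma)$ suggests.

Write $\Sigma=\sum_j\pi_jq_jq_j^\top$ with orthonormal $q_1,\dots,q_m$, and let $R=\lceil\log_2m\rceil$. The \emph{level} $r_j$ of $q_j$ is the least $r\in\{1,\dots,R\}$ with $2^{-r}\le\pi_j$, or $R$ if there is none. Thus
\begin{equation}\label{eq:level}
\pi_j/2\le2^{-r_j}\le\pi_j+2^{-R}.
\end{equation}
Let $\mathcal P_r$ be the word, possibly empty, that lists the vectors of level $r$ and then lists them again in reverse order. Define by concatenation
\[
\mathcal W_0=(q_1),\qquad \mathcal W_r=\mathcal W_{r-1}\,\mathcal P_r\,\mathcal W_{r-1}.
\]
The \emph{nested schedule} of $\Sigma$ is the periodic repetition of $\mathcal W_R$.

\begin{theorem}\label{thm:nest}
Let Assumption~\ref{ass:sol} hold, let $h\lambda_n+sh_M^2\le1$, and let $\Sigma\in\mathcal S$. The word $\mathcal W_R$ has length $K<10m$. The error transition matrix $E$ of \eqref{eq:disc} over this word is symmetric, and
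\[
0\preceq E\preceq\Big(\Ib+\frac{K}{80}\Ac(\Sigma)\Big)^{-1}.
\]
\end{theorem}

\begin{remark}
The schedule depends only on $\Sigma$, so one schedule satisfies this inequality on all graphs and equations meeting the hypotheses. For $\Sigma=\diag(\frac12,\frac16,\frac16,\frac16)$, it sends the coordinates $1,1,1,1,2,3,4,4,3,2,1,1,1,1$.
\end{remark}

\section{Main Results}

\subsection{Continuous-Time Solver}

We use the excitation condition of \cite{wang}.

\begin{assumption}\label{ass:pe}
For some $\alpha,T>0$ and all $t\ge0$, $\int_t^{t+T}\Cb(t')\Cb(t')^\top dt'\succeq\alpha\Ib$.
\end{assumption}

This forces $m\alpha\le T$. Define
\begin{align}
\tau&=T-m\alpha+\alpha\log_2(2m),\label{eq:tau}\\
\Theta&=\frac1{s\rho_m}+\frac{\kappa T}{\alpha\lambda_2}+\frac{\kappa T\lambda_n\tau^2}{\alpha}.\label{eq:theta}
\end{align}
Note that $\alpha\le\tau\le T$ and $\Theta\ge2\kappa T$.

\begin{theorem}\label{thm:flow}
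Let Assumption~\ref{ass:sol} hold and let $s>0$. The flow \eqref{eq:flow} has uniform linear convergence if and only if Assumption~\ref{ass:pe} holds. In that case, for all $t\ge0$,
\[
\|\xt(t+T)\|^2\le\Big(1-\frac{T}{40\Theta}\Big)\|\xt(t)\|^2.
\]
\end{theorem}

\begin{theorem}\label{thm:worst}
There is an absolute constant $c_*$ with the following property. Let $m\ge5$, $0<m\alpha\le T$, $0<\lambda_2\le\lambda_n$, $0<m\rho_m\le h_M^2$ and $s>0$ be arbitrary. There are a graph, an equation and a $T$-periodic compression vector that satisfy Assumptions~\ref{ass:sol} and~\ref{ass:pe} with these parameters, and an $\xt(0)\ne0$, such that along \eqref{eq:flow}, for all integers $k\ge1$,
\[
\|\xt(kT)\|^2\ge\max\Big\{0,1-\frac{c_*T}{\Theta}\Big\}^k\|\xt(0)\|^2.
\]
\end{theorem}

The worst-case relative decrease per window therefore has order $T/\Theta$. When $\Theta\ge2c_*T$, in particular when $\kappa\ge c_*$, the worst-case exponential rate has order $1/\Theta$. We have not optimized the constants, and $c_*$ is large.

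\begin{remark}
The rate $\gamma_f$ of \cite[Theorem 3]{wang} has $1-\gamma_f^T$ of order $T/\Theta_0$, where
\[
\Theta_0=\Big(\frac1{s\rho_m}+\frac{\kappa T}{\alpha\lambda_2}\Big)\big(1+(\lambda_n+2sh_M^2)T\big)^2.
\]
Since $\tau\le T$, always $\Theta\le\Theta_0$. As $s\to\infty$, $\Theta_0$ grows like $s^2$ while $\Theta$ decreases. For round-robin compression with $\alpha=1$, $T=m$ and $\lambda_n=sh_M^2=1$, the order falls from $\kappa m^3/\lambda_2$ to $\kappa m(1/\lambda_2+\log^2m)$.
\end{remark}

\subsection{Discrete-Time Solver}

\begin{assumption}\label{ass:ped}
For some $\alpha_d>0$, some integer $K\ge m$ and all $k\ge0$, $\sum_{l=k}^{k+K-1}\Cb[l]\Cb[l]^\top\succeq\alpha_d\Ib$.
\end{assumption}

Let $\Theta_d$ be given by \eqref{eq:tau}--\eqref{eq:theta} with $(\alpha_d,K,h\lambda_2,h\lambda_n)$ in place of $(\alpha,T,\lambda_2,\lambda_n)$.

\begin{theorem}\label{thm:disc}
Let Assumption~\ref{ass:sol} hold and put $\delta=2-h\lambda_n-sh_M^2$. If $\delta>0$, then \eqref{eq:disc} has uniform linear convergence if and only if Assumption~\ref{ass:ped} holds, and in that case
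\[
\|\xt[k+K]\|^2\le\Big(1-\frac{\delta K}{80\Theta_d}\Big)\|\xt[k]\|^2.
\]
For any positive $h,s,\lambda_n,h_M$ with $\delta<0$, the solver diverges on some instance satisfying Assumptions~\ref{ass:sol} and~\ref{ass:ped}.
\end{theorem}

By comparison, the constants in the proof of \cite[Theorem 4]{wang} require $s<1/(2K\kappa^2h_M^2)$ and give a decrease per round below $1/(4K\kappa^3)$.

We now optimize the compression vector. Let
\[
\mu^*=\max_{\Sigma\in\mathcal S}\mu(\Sigma),\quad
\Gamma=\min\{\tr Q:\ Q\succeq\Hb_i\Hb_i^\top\ \forall i\}.
\]
Both are values of semidefinite programs, and $h_M^2\le\Gamma\le mh_M^2$.

\begin{theorem}\label{thm:best}
Let Assumption~\ref{ass:sol} hold and let $h\lambda_n+sh_M^2\le1$. Let $\Cb^*$ be the nested schedule of a maximizer of $\mu$ on $\mathcal S$. Then
\[
\frac1{8\mu^*}\le\min_{\Cb}N(\Cb)\le N(\Cb^*)\le\frac{50}{\mu^*},
\]
where the minimum is over all state-independent sequences. For $\epsilon\in(0,1)$, the schedule $\Cb^*$ gives $\|\xt[k]\|^2\le\epsilon\|\xt[0]\|^2$ for all $k\ge50\lceil\log_2(1/\epsilon)\rceil/\mu^*$. Moreover,
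\begin{equation}\label{eq:gamma}
\frac1{\mu^*}\le\frac1{s\rho_m}+\frac{2\Gamma}{h\lambda_2\rho_m}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:comm}
Theorem~\ref{thm:best} quantifies the tradeoff discussed in \cite[Remark 2]{wang}. With the same stepsizes, the uncompressed solver has iteration matrix $\Ib-\Ac(\Ib)$. Its halving time $N_u$ lies between $1/(4\mu(\Ib))$ and $1/\mu(\Ib)$, and it sends $mN_u$ scalars per link. Since $\mu(\Ib)/m\le\mu(\Ib/m)\le\mu^*\le\mu(\Ib)$,
\[
N_u/8\le N(\Cb^*)\le200\,mN_u.
\]
Thus optimal compression costs at most a constant factor in scalars, and saves at most a factor of order $m$. The matrix $\Sigma$ has to be agreed on beforehand, and this cost is not counted.
\end{remark}

\section{Examples}

We first show that the saving of order $m$ in Remark~\ref{rem:comm} occurs. Let $m\ge3$, $n=2(m-1)$ and $\theta^2=1/(m-1)$. Take the rows $\eb_1\pm\theta\eb_j$, $j=2,\dots,m$, and the complete graph with weights $1/n$. Then $\lambda_2=\lambda_n=1$ and $\rho_m=\theta^4$, and $Q=2\diag(1,\theta^2,\dots,\theta^2)$ shows that $\Gamma\le4$. With $h=1/2$ and $s=1/4$, Theorem~\ref{thm:best} gives
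\[
N(\Cb^*)\le1000(m-1)^2.
\]

The uncompressed solver converges only if $s<2$, and then $\mu(\Ib)\le s\rho_m<2\theta^4$. For any constant stepsizes it therefore needs at least $m(m-1)^2/8$ scalars per link.

For round-robin compression with $h\lambda_n+sh_M^2\le1$, give the nodes with rows $\eb_1\pm\theta\eb_2$ the errors $\eb_2\mp\theta\eb_1$, and give all other nodes the error $\eb_2$. This state lies in $\ker\Hs$. By Lemma~\ref{lem:energy} below, its squared norm loses at most the fraction $4\theta^4\lceil N/m\rceil$ in $N$ rounds. Round robin thus also needs at least order $m^3$ scalars.

Next consider the setting simulated in \cite{wang}, a unit-weight ring with $n=10$, $m=K=5$ and $h=0.2$. Theorem~\ref{thm:disc} covers every $s<1.2/h_M^2$. The proof in \cite{wang} covers at most $s<0.004/h_M^2$, since $\kappa\ge5$.

\section{Conclusions}

Up to absolute constants, we have found the best halving time of the discrete-time solver on every instance with $h\lambda_n+sh_M^2\le1$, and the worst decrease per window of the flow under PE when $m\ge5$. These optimality statements concern the solvers \eqref{eq:flow} and \eqref{eq:disc}. They do not cover state-dependent compression or algorithms with extra memory. It remains open whether the factor $\log(1/\epsilon)$ in Theorem~\ref{thm:best} is needed on every instance, and whether Theorem~\ref{thm:worst} holds for $m\le4$.

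\appendix

Throughout the appendix, $x$ denotes the error $\xt$, with node blocks $x_i$, and $y_i=\Cb^\top x_i$.

\subsection{Useful lemmas}

\begin{lemma}\label{lem:energy}
Let $\dot x=-A(t)x$ with $A(t)\succeq0$, and put $D=\int_0^Tx^\top Ax\,dt$ and $J=\int_0^Tx(0)^\top Ax(0)\,dt$. Then
\[
\|x(0)\|^2-\|x(T)\|^2=2D\le2J.
\]
Let instead $x[k+1]=(\Ib-A[k])x[k]$ with $0\preceq A[k]\preceq(2-\delta)\Ib$ and $\delta>0$, and define $D,J$ by sums over $0\le k<T$. Then
\[
\delta D\le\|x[0]\|^2-\|x[T]\|^2\le4J/\delta.
\]
\end{lemma}

\begin{proof}
Let $\Delta$ be the decrease of the squared norm. Differentiation gives $\Delta=2D$ in the first case, and $2A-A^2\succeq\delta A$ gives $\Delta\ge\delta D$ in the second. In both cases the Cauchy--Schwarz inequality yields
\[
\Delta\le2x(0)^\top(x(0)-x(T))\le2\sqrt{JD},
\]
and the upper bounds follow.
\end{proof}

\begin{lemma}\label{lem:eig}
(a) If $Q\succeq\Hb_i\Hb_i^\top$ for all $i$, and $W\succeq a(\Ib-\one\one^\top/n)$ with $a>0$, then
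\[
\lambda_{\min}(W\otimes Q+s\Hs)\ge\Big(\frac1{s\rho_m}+\frac2{a\rho_m}\Big)^{-1}.
\]
(b) For every $G\succeq0$ there is a unit vector $x\in\ker\Hs$ with $x^\top(\Lb\otimes G)x\le\lambda_n\lambda_{\min}(G)$.
\end{lemma}

\begin{proof}
(a) Write $x=\one\otimes v+z$ with $\sum_iz_i=0$. Put $X=\|\Hs^{1/2}x\|$ and $Z=(\sum_iz_i^\top Qz_i)^{1/2}$. Then
\[
\sqrt{n\rho_m}\,\|v\|\le\|\Hs^{1/2}(\one\otimes v)\|\le X+Z.
\]
Averaging the hypothesis on $Q$ gives $Q\succeq\rho_m\Ib$. Hence
\[
\rho_m\|x\|^2\le(X+Z)^2+Z^2\le\Big(\frac1s+\frac2a\Big)(sX^2+aZ^2),
\]
and the last factor is at most $x^\top(W\otimes Q+s\Hs)x$.

(b) Let $e$ be a unit eigenvector for $\lambda_{\min}(G)$. The vectors $x=\one\otimes v+w\otimes e$, with $v\perp e$ and $w\in\R^n$, form a space of dimension $n+m-1>\operatorname{rank}\Hs$. It contains a unit vector in $\ker\Hs$. For this vector $\|w\|\le1$ and $x^\top(\Lb\otimes G)x=(w^\top\Lb w)\lambda_{\min}(G)$.
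\end{proof}

The next lemma is the standard dyadic bound for triangular truncation \cite{kwapien,oswaldzhou}, adapted to unit vectors.

\begin{lemma}\label{lem:volterra}
Let $G=\int_0^T\Cb\Cb^\top dt\succeq\alpha\Ib$, and define on $L^2[0,T]$
\[
(Vu)(t)=\Cb(t)^\top\int_0^t\Cb(t')u(t')\,dt'.
\]
Then $\|G\|\le\tau$ and $\|V\|\le\tau$. The same holds in discrete time, with $\int_0^t$ read as $\sum_{0\le t'<t}$.
\end{lemma}

\begin{proof}
The eigenvalues $g_j\ge\alpha$ of $G$ sum to $T$, so $\|G\|\le T-(m-1)\alpha\le\tau$. In an eigenbasis of $G$, the entries of $\Cb$ are $\sqrt{g_j}\phi_j$ with orthonormal functions $\phi_j$. Thus
\[
\Cb(t)^\top\Cb(t')=\alpha\Pi(t,t')+\sum_j(g_j-\alpha)\phi_j(t)\phi_j(t'),
\]
where $\Pi(t,t')=\phi(t)^\top\phi(t')$ is the kernel of an orthogonal projection. The restriction of $\phi_j(t)\phi_j(t')$ to $t'<t$ has Hilbert--Schmidt norm at most one. So the sum contributes at most $T-m\alpha$ to $\|V\|$.

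Bisect $[0,T]$ repeatedly, $\ell=\lceil\log_2m\rceil$ times, with respect to the measure $\|\phi\|^2dt$, whose mass is $m$. This splits $\{t'<t\}$ into $\ell$ generations of rectangles and $2^\ell$ small triangles. Each rectangle is an off-diagonal block of $\Pi-\Ib/2$, so it has norm at most $1/2$. Rectangles of one generation have disjoint rows and disjoint columns. The triangles also have disjoint rows and columns, and each has Hilbert--Schmidt norm at most $m2^{-\ell}/\sqrt2$. Hence the truncation of $\Pi$ has norm at most $\ell/2+1/\sqrt2$.

In discrete time, apply this to step functions. The strictly triangular matrix equals the compression of the integral operator to step functions minus $\frac12\diag(\Pi(k,k))$, and $\Pi(k,k)\le1$. Finally, $\ell/2+1/\sqrt2+1/2\le\log_2(2m)$ for all integers $m\ge2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nest}}\label{app:nest}

Write $\Hb_i=\|\Hb_i\|\hat H_i$ with a unit vector $\hat H_i$, and put
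\[
\sigma_i=s\|\Hb_i\|^2,\quad p_i=\hat H_i^\top x_i,\quad c_i=\hat H_i^\top\Cb,\quad u=h\Lb y.
\]
The error dynamics read
\begin{equation}\label{eq:node}
x_i[k+1]-x_i[k]=-\Cb[k]u_i[k]-\sigma_ip_i[k]\hat H_i.
\end{equation}
On a given time window, let
\[
U_i^2=\sum_ku_i[k]^2,\qquad D_i=\sigma_i\sum_kp_i[k]^2,
\]
and let $D_H=\sum_iD_i$ and $D_L=h\sum_ky[k]^\top\Lb y[k]$. Then $D=D_L+D_H$ is the quantity in Lemma~\ref{lem:energy}, and $\sum_iU_i^2\le h\lambda_nD_L$. By continuity in $(h,s)$ we may assume $h\lambda_n+sh_M^2<1$, so every one-step matrix is positive definite.

\emph{Step 1: one sweep.} Let $\Cb[0],\dots,\Cb[\ell-1]$ be orthonormal. Let $P$ be the projection onto their span, and $\Phi$ the transition matrix over these rounds. We claim that
\begin{equation}\label{eq:sweep}
\Phi^\top\Phi\preceq\Ib-\tfrac18h\Lb\otimes P.
\end{equation}
Fix $i$ and put $S_k=\sigma_i\sum_{l<k}p_i[l]$. We first show that
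\begin{equation}\label{eq:S}
|S_k|\le2\sqrt{D_i}+U_i,\qquad 0\le k<\ell.
\end{equation}
By Cauchy--Schwarz, $|S_k|\le\sqrt{\sigma_ikD_i}$, which suffices if $\sigma_i\ell\le1$. Otherwise one of the first $\lceil1/\sigma_i\rceil$ indices, say $j$, has $|p_i[j]|\le\sqrt{D_i}$, and also $|S_j|\le\sqrt{D_i}$. The increments of $S_k+p_i[k]$ are $-c_i[k]u_i[k]$, and $\sum_kc_i[k]^2\le1$. Therefore $|S_k+p_i[k]|\le2\sqrt{D_i}+U_i$ throughout the sweep. Since $S_0=0$, $0\le\sigma_i\le1$ and
\[
S_{k+1}=(1-\sigma_i)S_k+\sigma_i(S_k+p_i[k]),
\]
the bound \eqref{eq:S} follows by induction.

By \eqref{eq:node} and orthogonality, $\Cb[k]^\top x_i[0]=y_i[k]+c_i[k]S_k$. The triangle inequality, \eqref{eq:S} and $h\lambda_n\le1$ now give
\begin{align*}
\big(x[0]^\top(h\Lb\otimes P)x[0]\big)^{1/2}
&\le\sqrt{D_L}+2\sqrt{D_H}+\sqrt{D_L}\\
&\le\sqrt{8D}.
\end{align*}
Lemma~\ref{lem:energy} with $\delta=1$ yields \eqref{eq:sweep}.

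\emph{Step 2: nesting.} Let $P_r$ project onto the span of the vectors of level $r$. Let $F_r$ and $E_r$ be the transition matrices of $\mathcal P_r$ and $\mathcal W_r$. One-step matrices are symmetric, so reversing a word transposes its transition matrix. By \eqref{eq:sweep},
\[
0\prec F_r\preceq\Ib-\tfrac18h\Lb\otimes P_r.
\]
Also $0\prec E_0\preceq\Ib-s\Hs$, so $E_0^{-1}-\Ib\succeq s\Hs$. Each $E_r=E_{r-1}F_rE_{r-1}$ is positive definite. Expanding
\[
(E_{r-1}^{-1}-F_r)F_r^{-1}(E_{r-1}^{-1}-F_r)\succeq0
\]
gives $E_r^{-1}\succeq2E_{r-1}^{-1}-F_r$, and hence
\[
E_r^{-1}-\Ib\succeq2(E_{r-1}^{-1}-\Ib)+\tfrac18h\Lb\otimes P_r.
\]
Iterating and using \eqref{eq:level}, we obtain
\[
E_R^{-1}-\Ib\succeq2^R\Big(s\Hs+\frac h8\Lb\otimes\sum_r2^{-r}P_r\Big)\succeq\frac{2^R}{16}\Ac(\Sigma).
\]
Again by \eqref{eq:level}, $K=2^R(1+2\sum_j2^{-r_j})\le5\cdot2^R<10m$. Thus $2^R/16\ge K/80$, which proves the theorem.

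\subsection{Proof of Theorem \ref{thm:flow}}\label{app:flow}

\emph{Necessity.} Uniform linear convergence provides a $T$ such that every window of length $T$ halves every squared error. Let $G$ be the Gramian $\int\Cb\Cb^\top dt$ of such a window, and start from the vector in Lemma~\ref{lem:eig}(b). Lemma~\ref{lem:energy} gives $1/2\le2\lambda_n\lambda_{\min}(G)$, which is Assumption~\ref{ass:pe}.

\emph{Sufficiency.} Shift the window to $[0,T]$. Use the notation of Appendix~\ref{app:nest} with $h=1$, integrals in place of sums, and no restriction on $s$ or $\lambda_n$. We construct a constant state $\xi$, close to $x(0)$, whose energy is controlled by $D$.

Since $\dot p_i=-\sigma_ip_i-c_iu_i$ and $\int c_i^2\le\tau$, any $t,t'$ in the window satisfy
\[
|p_i(t)-p_i(t')|\le\sqrt{\sigma_i|t-t'|D_i}+\sqrt\tau\,U_i.
\]
If $\sigma_iT\le1$, let $p_i^*$ be a value of $p_i$ of least modulus on the window. If $\sigma_iT>1$, let $p_i^*=0$. In the latter case each $t$ lies in a subinterval of length $1/\sigma_i$, and this subinterval contains a $t'$ with $p_i(t')^2\le D_i$. In both cases,
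\begin{equation}\label{eq:p}
\sigma_iT(p_i^*)^2\le D_i,\quad |p_i(t)-p_i^*|\le2\sqrt{D_i}+\sqrt\tau\,U_i.
\end{equation}
Set $\xi_i=x_i(0)+(p_i^*-p_i(0))\hat H_i$. The projection term acts only along $\hat H_i$, so
\[
x_i(t)-\xi_i=-(\Ib-\hat H_i\hat H_i^\top)\!\int_0^t\!\Cb u_i+(p_i(t)-p_i^*)\hat H_i.
\]
Multiplying by $\Cb(t)^\top$ gives
\[
y_i-\Cb^\top\xi_i=-Vu_i+c_i\Big(\int_0^tc_iu_i+p_i-p_i^*\Big).
\]
By Lemma~\ref{lem:volterra} and \eqref{eq:p},
\begin{equation}\label{eq:output}
\|y_i-\Cb^\top\xi_i\|_{L^2}\le3\tau U_i+2\sqrt{\tau D_i}.
\end{equation}

Let $W=\Lb(\Ib+\lambda_n\tau^2\Lb)^{-1}$ and $\omega=\|W\|=\lambda_n/(1+\lambda_n^2\tau^2)$. Then $W\preceq\Lb$, $\omega\lambda_n\tau^2\le1$ and $\omega\tau\le1/2$. Assumption~\ref{ass:pe}, the triangle inequality and \eqref{eq:output} give
\begin{align*}
&\big(\alpha\,\xi^\top(W\otimes\Ib)\xi\big)^{1/2}
\le\Big(\int_0^T\xi^\top(W\otimes\Cb\Cb^\top)\xi\,dt\Big)^{1/2}\\
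&\qquad\le\sqrt{D_L}+\sqrt\omega\big(3\tau\sqrt{\lambda_nD_L}+2\sqrt{\tau D_H}\big)\\
&\qquad\le4\sqrt{D_L}+\sqrt{2D_H}\le\sqrt{18D}.
\end{align*}
Put $\nu=\lambda_{\min}(\alpha W\otimes\Ib+Ts\Hs)$. By \eqref{eq:p}, $Ts\,\xi^\top\Hs\xi\le D_H$, so $\nu\|\xi\|^2\le19D$. Testing on $\ker\Hs$ shows $\nu\le\alpha\omega\le\tau\omega$. Therefore \eqref{eq:p} also gives
\[
\nu\|x(0)-\xi\|^2\le\tau\omega\big(2\sqrt{D_H}+\sqrt{\tau\lambda_nD_L}\big)^2\le3D.
\]
It follows that $\nu\|x(0)\|^2\le(\sqrt{19}+\sqrt3)^2D\le40D$.

The least positive eigenvalue of $W$ is $(1/\lambda_2+\lambda_n\tau^2)^{-1}$. Lemma~\ref{lem:eig}(a), applied to $\alpha W/(Th_M^2)$ and $Q=h_M^2\Ib$, gives $\nu\ge T/(2\Theta)$. Hence
\begin{equation}\label{eq:D}
D\ge\frac{T}{80\Theta}\|x(0)\|^2.
\end{equation}
Lemma~\ref{lem:energy} gives the stated contraction. Since $\|x\|$ is nonincreasing, uniform linear convergence follows.

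\subsection{Proof of Theorem \ref{thm:worst}}

The difficulty is to make the third term of $\Theta$ appear for every $s$. We construct a slowly decaying trajectory on which every node satisfies its own equation at all times, so that the projection term never acts. The next lemma lets us supply excitation without moving the state.

\begin{lemma}\label{lem:complete}
Let $B\succ0$, and let $Z\ne0$ be a matrix with columns $z_k$. If $\|B^{1/2}Z\|_*\ge2\|B^{1/2}Z\|$, then $B=\sum_kM_k$ for some $M_k\succeq0$ with $M_kz_k=0$.
\end{lemma}

\begin{proof}
By congruence we may take $B=\Ib$. The sums in question form a convex cone. It is closed, because the trace of a sum bounds every summand. If it does not contain $\Ib$, separation gives a symmetric $Y$ with $\tr Y<0$ that is positive semidefinite on each $z_k^\perp$. Then $Y$ has exactly one negative eigenvalue. After scaling, $Y=Y_+-ee^\top$ with $\|e\|=1$, $Y_+\succeq0$, $Y_+e=0$ and $\tr Y_+<1$.

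For $q\perp e$, the vector $(e^\top z_k)q-(q^\top z_k)e$ is orthogonal to $z_k$. Thus $(q^\top z_k)^2\le(e^\top z_k)^2q^\top Y_+q$. This means that $(\Ib-ee^\top)z_k=Y_+^{1/2}v_k$ for some $v_k$ with $\|v_k\|\le|e^\top z_k|$. Consequently
\[
\|Z\|_*\le\|ee^\top Z\|_*+\|Y_+^{1/2}\|_F\|Z^\top e\|<2\|Z\|,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:slow}
Let $m\ge5$, $0<m\alpha\le T$ and $\lambda\tau\ge c_0:=2048\pi^2$. There are a compression vector on $[0,T]$ with Gramian at least $\alpha\Ib$ and a solution of $\dot z=-\lambda\Cb\Cb^\top z$ such that $\eb_1^\top z\equiv1$, $\eb_2^\top z\equiv0$ and
\[
\|z(0)\|^2-\|z(T)\|^2\le c_0\alpha/(\lambda\tau^2).
\]
\end{lemma}

\begin{proof}
Let $d=\lfloor(m-3)/2\rfloor$. Split $\R^m$ into three coordinates, $d$ planes, and possibly one last coordinate, on which $z$ will vanish. Put $g_1=\alpha+(T-m\alpha)/2$ and $g_j=\alpha$ for $1<j\le d$. Let $G$ be diagonal, equal to $g_j$ on plane $j$ and to $\alpha$ elsewhere. Then $G\succeq\alpha\Ib$ and $\tr G=T$.

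Set $\vartheta=\sum_jg_j/j$ and $\varepsilon=32\pi\alpha/(\lambda\vartheta^2)$. Since $\sum_{j\le d}1/j\ge\frac14\log_2(4d+8)$, we have $\vartheta\ge\max\{\alpha,\tau/4\}$. Hence $\lambda\vartheta\ge512\pi^2$ and $4\pi\varepsilon\le1/4$. For $0\le\theta\le2\pi$, define the curve
\begin{gather*}
z(\theta)=(1,0,\zeta,w_1,\dots,w_d),\qquad \zeta=\sqrt{1-2\varepsilon\theta},\\
w_j=\frac{2\sqrt{\alpha g_j}}{j\vartheta}(\cos j\theta,\sin j\theta).
\end{gather*}
With $z'=dz/d\theta$ we have $z^\top z'=-\varepsilon$. Choose $\Cb=z'/\|z'\|$ and $dt=\|z'\|^2d\theta/(\lambda\varepsilon)$. Then $\dot z=-\lambda\Cb\Cb^\top z$, and the squared norm decreases by $4\pi\varepsilon\le c_0\alpha/(\lambda\tau^2)$.

The Gramian of this motion is
\[
G_0=\frac1{\lambda\varepsilon}\int_0^{2\pi}z'z'^\top d\theta.
\]
Separate the third coordinate from the planes by $(a+b)(a+b)^\top\preceq2aa^\top+2bb^\top$, and use $\zeta^2\ge3/4$. This bounds $G_0$ by the diagonal matrix equal to $g_j/4$ on plane $j$, to $16\pi\varepsilon/(3\lambda)\le\alpha/4$ on the third coordinate, and to zero elsewhere. So $B=G-G_0$ satisfies $\frac34G\preceq B\preceq G$.

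Let $N=2d+1$ and $\theta_k=2\pi k/N$, and let $Z$ have the columns $z(\theta_k)/\sqrt N$, $0\le k<N$. Suppose first that $\zeta$ is replaced by $1$. By discrete Fourier orthogonality, the nonzero singular values of $(G/\alpha)^{1/2}Z$ are then $\sqrt2$ and two copies of each $\sqrt2g_j/(j\vartheta)$. Their maximum is $\sqrt2$ and their sum is $3\sqrt2$. Restoring $\zeta$ is a rank-one perturbation of norm at most $1/4$. Hence
\[
\frac{\|B^{1/2}Z\|_*}{\|B^{1/2}Z\|}\ge\frac{\sqrt3}{2}\cdot\frac{3\sqrt2-1/4}{\sqrt2+1/4}>2.
\]
Take the matrices $M_k$ from Lemma~\ref{lem:complete}. Pause the motion at $\theta_k$, and let $\Cb$ run through an orthonormal eigenbasis of $M_k$, holding each vector for a time equal to its eigenvalue. The state does not move during the pause, because $M_kz(\theta_k)=0$. The total Gramian is $G_0+B=G$, and the total duration is $\tr G=T$.
\end{proof}

We now prove the theorem. Let $n=\lfloor\kappa\rfloor\ge m$, $\mathbf b=0$, and
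\begin{gather*}
\Hb_1=\sqrt{n\rho_m/2}\,(\eb_1-\eb_2),\quad \Hb_2=\sqrt{n\rho_m/2}\,(\eb_1+\eb_2),\\
\Hb_i=h_M\eb_{\min\{i,m\}},\qquad i\ge3.
\end{gather*}
Since $n\rho_m\le h_M^2$, this equation has the prescribed $\rho_m$ and $h_M$. Take the complete graph with weights $\lambda_2/n$, and add $(\lambda_n-\lambda_2)/2$ to the weight of one edge. Its extreme positive eigenvalues are $\lambda_2$ and $\lambda_n$. The vector $f=(1,-1,0,\dots,0)^\top$ has eigenvalue $\lambda_n$ if that edge is $\{1,2\}$, and $\lambda_2$ if it is $\{3,4\}$.

Given a compression vector on $[0,T/2]$ with Gramian at least $\frac\alpha2\Ib$, reflect it about $T/2$ and extend it periodically. Assumption~\ref{ass:pe} then holds. If $\Phi$ is the transition matrix over $[0,T/2]$, the one over $[0,T]$ is $\Phi^\top\Phi$. Suppose some state loses at most a fraction $\eta$ of its squared norm on $[0,T/2]$. Then $\|\Phi\|^2\ge1-\eta$, and a top eigenvector of $\Phi^\top\Phi$ retains the fraction $\|\Phi\|^4\ge1-2\eta$ in every period. We bound $\eta$ in three ways.

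\emph{First term.} Hold $\Cb=\eb_1$ for time $\alpha/2$, and share the rest of $[0,T/2]$ equally among $\eb_2,\dots,\eb_m$. For the state $\one\otimes\eb_2$, Lemma~\ref{lem:energy} gives $\eta\le Ts\rho_m$.

\emph{Second term.} Use the same signal and the edge $\{3,4\}$. The state $\one\otimes\eb_2+f\otimes\eb_1$ lies in $\ker\Hs$ and has squared norm $n+2\ge\kappa$. Lemma~\ref{lem:energy} gives $\eta\le2\alpha\lambda_2/\kappa$.

\emph{Third term.} If $\lambda_n\tau<2c_0$, the preceding bound already gives $\eta\le8c_0^2\alpha/(\kappa\lambda_n\tau^2)$. Otherwise use the edge $\{1,2\}$, and apply Lemma~\ref{lem:slow} with $\lambda=\lambda_n$ and $(\alpha/2,T/2)$, which halves $\tau$. The curve
\[
x(t)=\one\otimes\eb_2+f\otimes z(t)
\]
stays in $\ker\Hs$, so it solves the error dynamics for every $s$. Its squared norm is $n+2\|z\|^2\ge\kappa$. Hence $\eta\le4c_0\alpha/(\kappa\lambda_n\tau^2)$.

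One of the three terms of $\Theta$ is at least $\Theta/3$. The corresponding construction has $\eta\le24c_0^2T/\Theta$, so the theorem holds with $c_*=48c_0^2$.

\subsection{Proof of Theorem \ref{thm:disc}}

Let $\delta>0$. Then $0\preceq\Ac(\Cb\Cb^\top)\preceq(2-\delta)\Ib$, so Lemma~\ref{lem:energy} applies. The necessity argument of Appendix~\ref{app:flow} now gives $1/2\le4h\lambda_n\lambda_{\min}(G)/\delta$.

For sufficiency, repeat Appendix~\ref{app:flow} with $(\alpha_d,K,h\Lb)$ in place of $(\alpha,T,\Lb)$. The window is $\{0,\dots,K-1\}$, the dynamics are \eqref{eq:node}, and $\int_0^t$ means $\sum_{0\le t'<t}$. Only the choice of $t'$ before \eqref{eq:p} changes. If $\sigma_iK>1$, each $t$ lies in a block of $\lceil1/\sigma_i\rceil$ consecutive indices of the window. This block contains a $t'$ with $p_i[t']^2\le D_i$, and $\sigma_i|t-t'|\le1$. So \eqref{eq:p} holds, and \eqref{eq:D} becomes $D\ge K\|x[0]\|^2/(80\Theta_d)$. The decrease of the squared norm is at least $\delta D$.

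Let $\delta<0$. Choose $r\in(0,h_M]$ with $h\lambda_n+sr^2>2$ and $sr^2\ne1$. Take $m=2$, a triangle with weights $\lambda_n/3$, $\Hb_1=\Hb_2=r\eb_1$, $\Hb_3=h_M\eb_2$ and $\mathbf b=0$. In each period of length $K$, use $\eb_2$ once and $\eb_1$ otherwise. Both assumptions hold. One period multiplies $(1,-1,0)^\top\otimes\eb_1$ by
\[
(1-h\lambda_n-sr^2)^{K-1}(1-sr^2),
\]
whose modulus exceeds one for large $K$.

\subsection{Proof of Theorem \ref{thm:best}}

Let $Q$ attain $\Gamma$. Then $Q/\Gamma\in\mathcal S$, and Lemma~\ref{lem:eig}(a) with $W=h\Lb/\Gamma$ proves \eqref{eq:gamma}. In particular, $\mu^*>0$.

Suppose $N=N(\Cb)$ is finite, and put
\[
\bar\Sigma=\frac1N\sum_{k<N}\mathbb E\,\Cb[k]\Cb[k]^\top\in\mathcal S.
\]
Start from a unit eigenvector of $\Ac(\bar\Sigma)$ for $\mu(\bar\Sigma)$. Apply Lemma~\ref{lem:energy} with $\delta=1$ to each realization and take expectations. This gives
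\[
\tfrac12\le1-\mathbb E\|x[N]\|^2\le4N\mu(\bar\Sigma)\le4N\mu^*,
\]
which is the lower bound.

By Theorem~\ref{thm:nest}, $p$ periods of $\Cb^*$ multiply the squared error by at most
\[
(1+K\mu^*/80)^{-2p}\le(1+pK\mu^*/40)^{-1}.
\]
This is at most $1/2$ for $p=\lceil40/(K\mu^*)\rceil$. Every $\Sigma\in\mathcal S$ has $\lambda_{\min}(\Sigma)\le1/m$, so Lemma~\ref{lem:eig}(b) gives $\mu^*\le h\lambda_n/m\le1/m$. Hence
\[
pK\le40/\mu^*+10m\le50/\mu^*.
\]
Repeating this block $\lceil\log_2(1/\epsilon)\rceil$ times, and using that $\|x[k]\|$ is nonincreasing, completes the proof.

\end{document}
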